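# Testing additivity by kernel based methods – a short proof of asymptotic normality under fixed alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and von Lieres und Wilkau showed that a U-statistic of marginal integration residuals, centred at its mean, is asymptotically normal with rate $\sqrt n$ if the regression is not additive. We prove this theorem from one identity for the effect of deleting an observation, combined with the Efron–Stein inequality. The argument uses only consistency of the kernel estimates and covers every dimension and every continuous weight function. Besides the original assumptions we need that the kernels keep positive mass on the design cube, as the original proof does, and a convention for nearly vanishing denominators. We also recover the expansion of the mean (for Lipschitz weights) and the limit under the null hypothesis, provided that the kernels keep their order up to the boundary. An example shows that these two statements can fail without such a proviso.

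AMS Subject Classification: 62G10, 62G20

Keywords and Phrases: additive models, marginal integration, fixed alternatives, Efron–Stein inequality

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where the predictor has dimension $d\ge2$ and $\varepsilon$ is independent of $X$ with $E[\varepsilon]=0$ and $E[\varepsilon^2]=1$. Under the hypothesis of additivity

$$H_0:\ m(x)=k_1(x_1)+\dots+k_d(x_d) \tag{1.2}$$

univariate rates of estimation are attainable [see Stone (1985)]. An explicit estimate is obtained by marginal integration [see Tjøstheim and Auestad (1994), Linton and Nielsen (1995)].

Dette and von Lieres und Wilkau (2000), abbreviated DLW, test (1.2) by inserting the residuals of this estimate into the statistic of Zheng (1996). Their main result, Theorem 3.2, is a central limit theorem under a fixed alternative. It yields approximations of the power and confidence intervals for a measure of non-additivity. The null hypothesis and local alternatives were also studied by Gozalo and Linton (2001). Related tests exist for censored data [see Debbarh and Viallon (2008)] and for quantile regression [see Dette, Guhlich and Neumeyer (2011)].

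The only proof of the main result known to us is that of DLW. It splits the statistic into six terms, and the hardest of these into seven more. Their second moments involve sums over up to eight indices, which are sorted according to the indices that coincide. This is done for $d=2$ and a constant weight, and several calculations are left to the reader.

We keep the statistic in one piece and compute how it changes when one observation is deleted. After multiplication by $n$ this change converges in mean square to a function of the deleted observation. By the inequality of Efron and Stein (1981) the centred statistic is then asymptotically an i.i.d. average. No Taylor expansion or rate of convergence enters, and the asymptotic variance can be read off from the limit.

Deriving asymptotic linearity from the effect of single observations is an established idea. The closest uses we know concern cross-validation [see Austern and Zhou (2020), Bayle, Bayle, Janson and Mackey (2020)] and orthogonal moment equations [see Chen, Syrgkanis and Austern (2022)]. Our contribution is the calculation for the present statistic, in which the nonparametric fit contributes to the limit.

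Section 2 introduces the statistic. Section 3 states the results and makes explicit the conditions at the boundary which DLW use tacitly. The central limit theorem under alternatives needs only positive kernel mass on the design cube, while their formula for the mean and their null limit need more. All proofs are in the appendix, and that of the central limit theorem is complete after Section A.2. We refer throughout to the version of DLW dated July 20, 2000. The three further statistics for which it states results without proof are not treated here.

## 2 Marginal integration and the test statistic

Let $f$ be the density of $X$ on $Q=[0,1]^d$. We write $x=(x_\alpha,x_{\underline\alpha})$ to separate the $\alpha$-th coordinate from the others, $f_{\underline\alpha}$ for the density of $X_{\underline\alpha}$, and $|\cdot|$ for the maximum norm. Put

$$\Gamma(x,y)=\sum_{\alpha=1}^d m(x_\alpha,y_{\underline\alpha})-(d-1)m(y),\qquad m_0(x)=E[\Gamma(x,X_1)],\qquad \Delta=m-m_0. \tag{2.1}$$

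The function $m_0$ is additive, and (1.2) is equivalent to $\Delta=0$.

Let $K_1$ and $K_2$ be Lipschitz kernels on $\mathbb R$ and $\mathbb R^{d-1}$ of orders $2$ and $q\ge d$, and let $L$ be a bounded symmetric kernel on $\mathbb R^d$. All three have compact support, without loss of generality in the unit ball. For bandwidths $h_1,h_2,g$ define

$$K_{1,h_1}(s,t)=\frac1{h_1}K_1\Big(\frac{t-s}{h_1}\Big),\quad K_{2,h_2}(s,t)=\frac1{h_2^{d-1}}K_2\Big(\frac{t-s}{h_2}\Big),\quad L_g(x,y)=\frac1{g^d}L\Big(\frac{y-x}g\Big).$$

We permit, but do not require, a modification of these functions when the first argument is within one bandwidth of the boundary. They must still vanish for arguments more than one bandwidth apart, and $L_g$ must remain symmetric. Their suprema, and the Lipschitz constants of the first two, must keep their orders of magnitude.

With $W_\alpha(x,y)=K_{1,h_1}(x_\alpha,y_\alpha)K_{2,h_2}(x_{\underline\alpha},y_{\underline\alpha})$ the density and Nadaraya–Watson estimates are

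$$\hat f_\alpha(x)=\frac1n\sum_{l=1}^nW_\alpha(x,X_l),\qquad \tilde m_\alpha(x)=\frac{\sum_lW_\alpha(x,X_l)Y_l}{\sum_lW_\alpha(x,X_l)}. \tag{2.2}$$

To ensure that expectations exist we set $\tilde m_\alpha(x)=0$ if $|\sum_lW_\alpha(x,X_l)|\le n^{-1}\sum_l|W_\alpha(x,X_l)|$. For nonnegative kernels this is just the rule $0/0=0$. Under the assumptions below, with probability tending to one it is not invoked at any $x$.

The marginal integration estimate is

$$\hat m_0(x)=\frac1n\sum_{k=1}^n\Big\{\sum_{\alpha=1}^d\tilde m_\alpha(x_\alpha,X_{k\underline\alpha})-(d-1)Y_k\Big\}, \tag{2.3}$$

with residuals $\hat e_i=Y_i-\hat m_0(X_i)$. For a continuous weight function $\pi$ on $Q$, the statistic denoted by $T_{0,n}$ in DLW is

$$T_n=\frac1{n(n-1)}\sum_{i\ne j}L_g(X_i,X_j)\pi(X_i)\pi(X_j)\hat e_i\hat e_j. \tag{2.4}$$

Its mean will be described by the quadratic form

$$J_n(v)=\int_Q\int_QL_g(x,y)(v\pi f)(x)(v\pi f)(y)\,dx\,dy$$

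and the smoothing bias

$$\beta_n(x)=\sum_{\alpha=1}^d\int(\bar m_\alpha-m)(x_\alpha,t)f_{\underline\alpha}(t)\,dt,\qquad \bar m_\alpha(x)=\frac{\int_QW_\alpha(x,y)(mf)(y)\,dy}{\int_QW_\alpha(x,y)f(y)\,dy}. \tag{2.5}$$

## 3 Main results and the role of the boundary

The assumptions of DLW are as follows.

(A1) $f\in C^q(Q)$ is positive on $Q$ and vanishes elsewhere.

(A2) $m\in C^q(Q)$.

(A3) $\sigma$ is continuous on $Q$.

(A4) $E[\varepsilon^4]<\infty$.

(A5) $h_1\asymp n^{-1/5}$, $\ h_2^q=o(h_1^2)$, $\ \log n/(nh_1h_2^{d-1})=o(h_1^2)$, $\ g^d=o(h_1^2)$, $\ ng^d\to\infty$.

Their proof also uses that $\hat f_\alpha\to f$ uniformly. We retain only the following consequence, which keeps the denominators in (2.2) away from zero.

(A0) For large $n$, $\int_QW_\alpha(x,y)\,dy\ge c>0$ for all $x\in Q$ and all $\alpha$.

This needs no boundary correction if $K_1$ and $K_2$ are products of symmetric univariate kernels $K$ with $\int_0^tK>-\frac12$ for all $t>0$.

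Moreover, the Taylor expansions of DLW treat every point of $Q$ as an interior point. We express this by a separate condition, which is assumed only where it is mentioned.

(B) For all $s\in[0,1]$ and all polynomials $p$ of degree less than $2$ we have $\int_0^1K_{1,h_1}(s,t)p(t)\,dt=p(s)$. The same holds for $K_{2,h_2}$ on $[0,1]^{d-1}$ with degree less than $q$. For all $x\in Q$ we have $\int_QL_g(x,y)\,dy=1$.

These identities are automatic away from the boundary, and boundary kernels are designed to preserve them [see e.g. Gasser, Müller and Mammitzsch (1985)]. The next two theorems are numbered as in DLW.

**Theorem 3.1.** *Assume (A0)–(A5) and (1.2). If (B) holds, or more generally if $ng^{d/2}\int_Q\beta_n^2\to0$, then*

$$ng^{d/2}T_n\xrightarrow{\mathcal D}\mathcal N(0,\lambda_0^2),\qquad \lambda_0^2=2\int L^2(x)\,dx\int_Q(\sigma^4\pi^4f^2)(x)\,dx. \tag{3.1}$$

DLW print $\pi^2$ in the variance. The power must be four because $T_n$ is quadratic in $\pi$.

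For the main theorem put $\psi=\Delta\pi^2f$, $\ G(x)=E[\psi(X_1)\Gamma(X_1,x)]$ and

$$\psi^*(x)=\sum_{\alpha=1}^d\frac{f_{\underline\alpha}(x_{\underline\alpha})}{f(x)}\int(\psi f)(x_\alpha,t)\,dt-(d-1)\int_Q(\psi f)(y)\,dy.$$

With $u_i=\sigma(X_i)\varepsilon_i$ define

$$\varphi(Z_i)=2u_i(\psi-\psi^*)(X_i)+2(\Delta\psi-G)(X_i). \tag{3.2}$$

**Theorem 3.2.** *Assume (A0)–(A5).*

*(i) We have $nV\big[T_n-\frac1n\sum_{i=1}^n\varphi(Z_i)\big]\to0$. Consequently*

$$\sqrt n\,\{T_n-E[T_n]\}\xrightarrow{\mathcal D}\mathcal N(0,\mu_0^2), \tag{3.3}$$

*where*

$$\mu_0^2=V[\varphi(Z_1)]=4E[\sigma^2(X_1)(\psi-\psi^*)^2(X_1)]+4V[(\Delta\psi-G)(X_1)]. \tag{3.4}$$

*(ii) The mean is $E[T_n]=J_n(\Delta-\beta_n)+o(h_1^2)$.*

*(iii) If (B) holds and $\omega$ is the modulus of continuity of $\pi$, then*

$$E[T_n]=E[(\Delta^2\pi^2f)(X_1)]-2h_1^2E[(\Delta\pi^2fb)(X_1)]+o(h_1^2)+O\big(g^2+\omega^2(g)\big), \tag{3.5}$$

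*where*

$$b(x)=\int s^2K_1(s)\,ds\ \sum_{\alpha=1}^d\int\Big(\frac12\frac{\partial^2m}{\partial x_\alpha^2}+\frac1f\frac{\partial f}{\partial x_\alpha}\frac{\partial m}{\partial x_\alpha}\Big)(x_\alpha,t)f_{\underline\alpha}(t)\,dt.$$

In the notation of DLW we have $\psi^*=P_0^*\psi$, so (3.4) is their variance (3.7). For Lipschitz $\pi$, (3.5) is their expansion of the mean. The term $\omega^2(g)$ stems from the squared increments in the exact identity (A.15), which continuity alone does not make $O(g^2)$.

**Remark 3.3.** The proof of (i) uses neither derivatives of $m$ and $f$ nor the orders of the kernels. It is valid under (A0), (A3) and (A4) for continuous $m$ and continuous positive $f$ on $Q$, whenever

$$h_1,h_2,g\to0,\qquad nh_1h_2^{d-1}/\log n\to\infty,\qquad ng^d\to\infty.$$

The following example shows that (3.1) and (3.5) do not follow from (A0)–(A5) alone.

**Example 3.4.** Let $d=q=2$, $f=\sigma=1$, $h_1=n^{-1/5}$ and $h_2=n^{-1/4}$, with normal errors. Let $K_1=K_2$ be the Epanechnikov kernel and $L(x)=K_1(x_1)K_1(x_2)$, without modification at the boundary. Then (A0)–(A5) hold for $g=n^{-1/4}$ and for $g=n^{-9/20}$.

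(a) If $m(x)=x_1x_2$ and $\pi(x)=x_2$, then (3.5) fails for both choices of $g$.

(b) If $m(x)=x_1$, $\pi=1$ and $g=n^{-1/4}$, then $ngT_n\to\infty$ in probability, although $m$ is additive.

## A Proofs

Throughout, $n$ is large, $c$ and $C$ are positive constants, and $\eta_n$ is a deterministic null sequence. The last three may change from line to line. Put $N=nh_1h_2^{d-1}$.

We write $\|\cdot\|_p$ for the $L^p$ norm *conditional on the design* $X_1,\dots,X_n$. Bounds in this norm which hold for all $x\in Q$ may therefore be used at design points. For coefficients $c_l$ depending only on the design, expanding the fourth power gives

$$\Big\|\sum_lc_lu_l\Big\|_4\le C\Big(\sum_lc_l^2\Big)^{1/2}. \tag{A.1}$$

### A.1 Deleting one observation from the estimate

There is an event $\Omega$, determined by the design and with $P(\Omega^c)=O(n^{-p})$ for every $p$, on which the following holds for all $\alpha$. Every box with edge $h_1$ in direction $\alpha$ and edge $h_2$ in the other directions contains at most $CN$ design points, and for all $x\in Q$

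$$\Big|\hat f_\alpha(x)-f(x)\int_QW_\alpha(x,y)\,dy\Big|\le\eta_n,\qquad \Big|\frac1n\sum_k\Gamma(x,X_k)-m_0(x)\Big|\le\eta_n. \tag{A.2}$$

Indeed, the variables $W_\alpha(x,X_k)$ and $\Gamma(x,X_k)$ and their variances are bounded by $Cn/N$. By Bernstein's inequality each average deviates from its mean by more than $(\log n/N)^{1/4}$ with probability at most $2\exp(-c\sqrt{N\log n})$. A union bound over a grid of mesh $n^{-3}$ gives (A.2), since $W_\alpha$ has Lipschitz constant $O(n^2)$ and $f$, $\Gamma$ are uniformly continuous. For the counts, cover $Q$ by a grid of $O(n)$ boxes. Each contains more than $CN$ points with probability at most $e^{-cN}$.

On $\Omega$, covering by boxes shows that a slab $\{y:|y_\alpha-x_\alpha|\le h_1\}$ contains at most $Cnh_1$ design points, and a tube $\{y:|y_{\underline\alpha}-x_{\underline\alpha}|\le h_2\}$ at most $Cnh_2^{d-1}$. By (A0) we have $\hat f_\alpha\ge c$, so the rule following (2.2) is not invoked. This remains true when up to three observations are deleted.

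Off $\Omega$ that rule gives $|\tilde m_\alpha|\le n\max_l|Y_l|$. All variables whose expectations we take are therefore bounded by $n^C(1+\sum_l\varepsilon_l^4)$. As $\Omega$ is independent of the errors, $\Omega^c$ contributes $O(n^{-p})$ for every $p$, and we omit these contributions.

A prime indicates that all summands involving $Z_n$ are dropped, while the factors $1/n$ and $1/(n-1)$ are kept. Let $w_\alpha(\xi)=W_\alpha(\xi,X_n)/(n\hat f_\alpha(\xi))$ be the weight of $Y_n$ in $\tilde m_\alpha(\xi)$, and put

$$D(x)=n\{\hat m_0(x)-\hat m_0'(x)\},\qquad s(x)=\sum_{\alpha=1}^d\sum_{k=1}^nw_\alpha(x_\alpha,X_{k\underline\alpha})-(d-1),$$

$$\kappa(x)=1+\frac1{h_1}\sum_{\alpha=1}^d1\{|x_\alpha-X_{n\alpha}|\le h_1\}.$$

Thus $s(x)/n$ is the weight of $Y_n$ in $\hat m_0(x)$. We have $E[\kappa(x)]\le C$, and the slab count gives $\frac1n\sum_i\kappa(X_i)\le C$ on $\Omega$.

**Lemma A.1.** *On $\Omega$ we have for all $x\in Q$*

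$$\|\hat m_0(x)-m_0(x)\|_4\le\eta_n, \tag{A.3}$$

$$\|D(x)-\Gamma(x,X_n)-s(x)u_n\|_4\le\eta_n\kappa(x),\qquad |s(x)|+\|D(x)\|_4\le C\kappa(x). \tag{A.4}$$

**Proof.** Both $\tilde m_\alpha(\xi)$ and $\tilde m_\alpha'(\xi)$ are weighted means of at most $CN$ responses. The weights are bounded in modulus by $C/N$, and the design points involved lie within $\max(h_1,h_2)$ of $\xi$. By (A.1) and the uniform continuity of $m$, both estimates are within $\eta_n$ of $m(\xi)$ in $\|\cdot\|_4$. Inserting this in (2.3) and using (A.1) and (A.2) gives (A.3).

The deletion formula for a weighted mean, familiar from cross-validation, is

$$\tilde m_\alpha(\xi)-\tilde m_\alpha'(\xi)=w_\alpha(\xi)\{Y_n-\tilde m_\alpha'(\xi)\}. \tag{A.5}$$

With $\xi_{\alpha k}=(x_\alpha,X_{k\underline\alpha})$ it gives

$$D(x)=\sum_\alpha\tilde m_\alpha'(\xi_{\alpha n})-(d-1)Y_n+\sum_{\alpha}\sum_{k=1}^nw_\alpha(\xi_{\alpha k})\{Y_n-\tilde m_\alpha'(\xi_{\alpha k})\}.$$

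By the tube count, $\sum_{\alpha,k}|w_\alpha(\xi_{\alpha k})|\le C\kappa(x)$. A weight is nonzero only if $\xi_{\alpha k}$ is within $\max(h_1,h_2)$ of $X_n$, and then the expression in braces is within $\eta_n$ of $u_n$ in $\|\cdot\|_4$. Replacing it by $u_n$, and $\tilde m_\alpha'$ by $m$ in the first sum, proves (A.4). □

The bound $\|D(x)\|_4\le C/h_1$ holds by the same argument if one or two observations have already been deleted. Hence the estimate $\hat m_0^{I}$, computed without a set $I$ of at most three observations, satisfies on $\Omega$

$$\|\hat m_0(x)-\hat m_0^I(x)\|_4\le\frac C{nh_1}\qquad(x\in Q). \tag{A.6}$$

### A.2 Proof of Theorem 3.2 (i)

Let $F$ be a symmetric function of $Z_1,\dots,Z_n$ and $F'$ any function of $Z_1,\dots,Z_{n-1}$, both square integrable. The Efron–Stein inequality [see Efron and Stein (1981), Steele (1986)] states that

$$V[F]\le nE[(F-F')^2]. \tag{A.7}$$

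To see this, write $V[F]=\sum_iE[(E_iF-E_{i-1}F)^2]$ with $E_i=E[\,\cdot\mid Z_1,\dots,Z_i]$. The operator $E_i-E_{i-1}$ is an orthogonal projection which annihilates every function not depending on $Z_i$. By symmetry each summand is therefore at most $E[(F-F')^2]$.

We take $F=T_n-\frac1n\sum_{i\le n}\varphi(Z_i)$ and $F'=T_n'-\frac1n\sum_{i<n}\varphi(Z_i)$. It then suffices to show that

$$n(T_n-T_n')-\varphi(Z_n)\to0\quad\text{in mean square.} \tag{A.8}$$

Put $a_{ij}=L_g(X_i,X_j)\pi(X_i)\pi(X_j)/(n-1)$ for $i\neq j$ and $a_{ii}=0$, so that $nT_n=\sum_{i,j}a_{ij}\hat e_i\hat e_j$. Since $a_{ij}=a_{ji}$ and $\hat e_i-\hat e_i'=-D(X_i)/n$, we obtain the basic identity

$$n(T_n-T_n')=2\hat e_n\hat\psi_n-\frac2n\sum_{i<n}D(X_i)\hat\psi_i, \tag{A.9}$$

where

$$\hat\psi_n=\sum_{j<n}a_{nj}\hat e_j,\qquad \hat\psi_i=\sum_{j<n}a_{ij}\frac{\hat e_j+\hat e_j'}2\quad(i<n).$$

It remains to replace each estimate in (A.9) by its limit.

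*Step 1: $\hat\psi_i$ may be replaced by $\psi(X_i)$.* By (A.3) and (A.6), both $\hat e_j$ and $\hat e_j'$ are within $\eta_n$ of $\Delta(X_j)+u_j$ in $\|\cdot\|_4$. With (A.1) we get on $\Omega$

$$\|\hat\psi_i-\psi(X_i)\|_4\le\tau_i:=\eta_n\sum_{j<n}|a_{ij}|+C\Big(\sum_{j<n}a_{ij}^2\Big)^{1/2}+\Big|\sum_{j<n}a_{ij}\Delta(X_j)-\psi(X_i)\Big|.$$

Given $X_i$, each of the three sums has independent terms, and

$$E[\,|a_{ij}|\mid X_i]\le\frac Cn,\qquad E[a_{ij}^2\mid X_i]\le\frac C{n^2g^d}. \tag{A.10}$$

So the first sum has a bounded second moment, and the second has mean $O(1/(ng^d))$. The third has conditional variance $O(1/(ng^d))$. Its conditional mean given $X_i=x$ is bounded and tends to $\psi(x)$ at every interior point $x$. Hence $E[\tau_1^2]\to0$ and $E[\tau_n^2]\to0$.

By Hölder's inequality the first term of (A.9) satisfies on $\Omega$

$$\|\hat e_n\hat\psi_n-(\Delta(X_n)+u_n)\psi(X_n)\|_2\le C(\tau_n+\eta_n). \tag{A.11}$$

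For the second term, (A.4) and the Cauchy–Schwarz inequality give on $\Omega$

$$\Big\|\frac1n\sum_{i<n}D(X_i)\{\hat\psi_i-\psi(X_i)\}\Big\|_2^2\le C\Big(\frac1n\sum_{i<n}\kappa(X_i)\tau_i\Big)^2\le\frac Cn\sum_{i<n}\kappa(X_i)\tau_i^2.$$

For $i<n$ the variable $\tau_i$ does not depend on $X_n$. Integrating over $X_n$ first, we see that the right hand side has expectation at most $CE[\tau_1^2]\to0$.

*Step 2: the remaining average.* By (A.4), up to an error bounded by $\eta_n$ in $\|\cdot\|_2$, the average $\frac1n\sum_{i<n}\psi(X_i)D(X_i)$ equals

$$\frac1n\sum_{i<n}\psi(X_i)\Gamma(X_i,X_n)+u_n\cdot\frac1n\sum_{i<n}\psi(X_i)s(X_i). \tag{A.12}$$

Condition on $X_n=y$, an interior point of $Q$. The first average tends to $G(y)$ by the law of large numbers. In the second, (A.2) shows that all denominators $\hat f_\alpha$ belonging to nonzero weights equal $f(y)+o(1)$, uniformly on $\Omega$. The moduli of its terms have a bounded sum, so on $\Omega$ this average is

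$$\sum_\alpha\frac1{f(y)}\Big\{\frac1n\sum_{i<n}\psi(X_i)K_{1,h_1}(X_{i\alpha},y_\alpha)\Big\}\Big\{\frac1n\sum_{k\le n}K_{2,h_2}(X_{k\underline\alpha},y_{\underline\alpha})\Big\}-\frac{d-1}n\sum_{i<n}\psi(X_i)+o(1).$$

The factors in braces are ordinary kernel averages with variances $O(1/(nh_1))$ and $O(1/(nh_2^{d-1}))$. Their means tend to $\int(\psi f)(y_\alpha,t)\,dt$ and $f_{\underline\alpha}(y_{\underline\alpha})$, the term $k=n$ being $O(1/(nh_2^{d-1}))$. The whole expression thus tends to $\psi^*(y)$ in probability.

Both averages in (A.12) are bounded on $\Omega$, and $\varepsilon_n$ is independent of the design. By bounded convergence, the difference between (A.12) and $G(X_n)+u_n\psi^*(X_n)$, restricted to $\Omega$, tends to zero in mean square. Together with (A.9) and Step 1 this shows that

$$n(T_n-T_n')-2(\Delta(X_n)+u_n)\psi(X_n)+2\{G(X_n)+u_n\psi^*(X_n)\}\to0$$

in mean square, which is (A.8). The classical central limit theorem now gives (3.3). Formula (3.4) holds because the two terms in (3.2) are uncorrelated. □

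### A.3 Proof of Theorem 3.2 (ii) and (iii)

By (A5) we have $1/(nh_1)\asymp h_1^4$ and $1/N=o(h_1^2)$. We first show that uniformly on $Q$

$$V[\hat m_0(x)]=O(h_1^4),\qquad E[\hat m_0(x)]=m_0(x)+\beta_n(x)+o(h_1^2). \tag{A.13}$$

By (A.7) and (A.4) the variance is at most $E[D^2(x)]/n\le CE[\kappa^2(x)]/n\le C/(nh_1)$.

For the mean, note that $U=\frac1n\sum_lW_\alpha(\xi,X_l)\{Y_l-\bar m_\alpha(\xi)\}$ is centred, and that $U$ and $\hat f=\hat f_\alpha(\xi)$ have variances $O(1/N)$. On $\Omega$

$$\tilde m_\alpha(\xi)-\bar m_\alpha(\xi)=\frac U{\hat f}=\frac U{E\hat f}+O\big(|U|\,|\hat f-E\hat f|\big),$$

so $E[\tilde m_\alpha(\xi)]=\bar m_\alpha(\xi)+O(1/N)$. By (A.5), exchanging $\tilde m_\alpha$ and $\tilde m_\alpha'$ costs $O(1/N)$. Since $\tilde m_\alpha'$ is independent of $X_n$, we obtain

$$E[\tilde m_\alpha(x_\alpha,X_{n\underline\alpha})]=\int\bar m_\alpha(x_\alpha,t)f_{\underline\alpha}(t)\,dt+O(1/N),$$

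which proves (A.13).

Now consider $E[T_n]=E[L_g(X_1,X_2)\pi(X_1)\pi(X_2)\hat e_1\hat e_2]$. We delete $Z_1$ and $Z_2$ from $\hat m_0$, integrate over these two observations, and restore them in $\hat m_0$. By (A.6) and $E|L_g(X_1,X_2)|\le C$, the result is

$$E[T_n]=E[J_n(m-\hat m_0)]+O(h_1^4)=J_n(m-E\hat m_0)+E[J_n(\hat m_0-E\hat m_0)]+O(h_1^4).$$

The form $J_n$ is bounded on $L^2(Q)$ uniformly in $n$, so (ii) follows from (A.13).

Assume (B), fix $x\in Q$ and put $F(y)=\{m(y)-m(x)\}f(y)$. Taylor's formula, applied first in $y_{\underline\alpha}$ and then in $y_\alpha$, gives uniformly in $x$

$$\int_QW_\alpha(x,y)F(y)\,dy=\frac12\frac{\partial^2F}{\partial y_\alpha^2}(x)\int_0^1K_{1,h_1}(x_\alpha,t)(t-x_\alpha)^2\,dt+o(h_1^2)+O(h_2^q).$$

Dividing by $\int_QW_\alpha(x,y)f(y)\,dy=f(x)+o(1)$ yields $\bar m_\alpha(x)-m(x)$. Therefore

$$\sup_Q|\beta_n|=O(h_1^2),\qquad \beta_n/h_1^2\to b\ \text{ in the interior of }Q. \tag{A.14}$$

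By bounded convergence,

$$J_n(\Delta-\beta_n)=J_n(\Delta)-2h_1^2E[(\psi b)(X_1)]+o(h_1^2).$$

Finally, with $\chi=\Delta\pi f$, the symmetry of $L_g$ alone gives

$$J_n(\Delta)=\int_Q\chi^2(x)\int_QL_g(x,y)\,dy\,dx-\frac12\int_Q\int_QL_g(x,y)\{\chi(x)-\chi(y)\}^2\,dx\,dy. \tag{A.15}$$

Under (B) the first term is $E[(\Delta^2\pi^2f)(X_1)]$. The second is $O(g^2+\omega^2(g))$, which proves (iii). □

### A.4 Proof of Theorem 3.1

By (A.14) and (A5), condition (B) implies $ng^{d/2}\int\beta_n^2\to0$. With $\rho=h_1^4+\int\beta_n^2$ we may thus assume $ng^{d/2}\rho\to0$. Let $A=(a_{ij})$, $u=(u_i)$ and $\delta=((\hat m_0-m)(X_i))$. Then

$$nT_n=u^TAu-2u^TA\delta+\delta^TA\delta. \tag{A.16}$$

Since $m=m_0$, (A.13) gives $\int_QE[(\hat m_0-m)^2]\le C\rho$. It follows that

$$E|\delta^TA\delta|\le\sum_{i,j}E[|a_{ij}|\delta_j^2]\le Cn\rho,\qquad \sum_iE[(A\delta)_i^2]\le\sum_{i,j,k}E[|a_{ij}a_{ik}|\delta_j^2]\le Cn\rho. \tag{A.17}$$

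Here, in each summand, we have used (A.6) to delete the observations with the displayed indices from $\hat m_0$. We have then integrated over $X_k$ (if $k\ne j$), $X_i$ and $X_j$ in this order, using (A.10) and $ng^d\to\infty$.

Write $\delta=\gamma+Su$, where $\gamma$ is the conditional mean of $\delta$ given the design and $S_{jl}$ is the weight of $Y_l$ in $\hat m_0(X_j)$. Jensen's inequality and (A.17) give $E[(u^TA\gamma)^2]\le Cn\rho$.

By (A.4) and symmetry, $|S_{jl}|\le C/(nh_1)$ on $\Omega$. The matrix $B=AS$ therefore satisfies $|B_{il}|\le Cr_i/(nh_1)$, where $r_i=\sum_j|a_{ij}|$ has a bounded second moment. Expanding the square gives

$$\|u^TBu\|_2^2\le C\Big\{\Big(\sum_i|B_{ii}|\Big)^2+\sum_{i,l}B_{il}^2\Big\}\le\frac C{nh_1^2}\sum_ir_i^2.$$

Hence

$$u^TA\delta=O_P\big(\sqrt{n\rho}+1/h_1\big), \tag{A.18}$$

and the last two terms in (A.16) are $o_P(g^{-d/2})$.

For the first term we use, as do Zheng (1996) and DLW, Theorem 1 of Hall (1984). Let $H_n$ be symmetric and square integrable with $E[H_n(Z_1,Z_2)\mid Z_1]=0$, and put $\tilde H_n(z,z')=E[H_n(Z_1,z)H_n(Z_1,z')]$. The theorem states that $\sum_{i<j}H_n(Z_i,Z_j)$ is asymptotically normal with mean zero and variance $\frac12n^2E[H_n^2]$, provided that

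$$E[\tilde H_n^2]+n^{-1}E[H_n^4]=o\big(E[H_n^2]^2\big),$$

where all functions are evaluated at $(Z_1,Z_2)$.

Take $H_n(Z_1,Z_2)=L_g(X_1,X_2)\pi(X_1)\pi(X_2)u_1u_2$. Then $2g^dE[H_n^2]\to\lambda_0^2$ and $E[H_n^4]=O(g^{-3d})$. Moreover,

$$|\tilde H_n(Z_1,Z_2)|\le Cg^{-d}|u_1u_2|\,1\{|X_1-X_2|\le2g\},$$

so $E[\tilde H_n^2]=O(g^{-d})$. If $\lambda_0>0$, Hall's condition holds and $g^{d/2}u^TAu\to\mathcal N(0,\lambda_0^2)$ in distribution. If $\lambda_0=0$, the same follows from Chebyshev's inequality. □

### A.5 Proof of the assertions in Example 3.4

Let $\vartheta(t)=\int_{-t}^1vK_1(v)\,dv\big/\int_{-t}^1K_1(v)\,dv$. This function is positive on $[0,1)$ and zero for $t\ge1$. Smoothing the identity on $[0,1]$ with bandwidth $h$ produces the bias

$$\theta_h(s)=h\vartheta(s/h)-h\vartheta((1-s)/h),$$

which has integral zero. Write $\theta=\theta_{h_1}$.

(a) Here $b=0$, $\Delta(x)=(x_1-\frac12)(x_2-\frac12)$ and $\beta_n(x)=\frac12\{\theta(x_1)+\theta(x_2)\}$. Since $\int_Q|\int_QL_g(x,y)\chi(y)\,dy-\chi(x)|\,dx=O(g)$, we have

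$$J_n(\Delta-\beta_n)-J_n(\Delta)=-2\int_Q\Delta\pi^2\beta_n+O(gh_1+h_1^3)=\frac{h_1^2}{12}\int_0^1\vartheta(t)\,dt+o(h_1^2).$$

The function $\chi$ does not vanish identically on the boundary. By (A.15), $\int\chi^2-J_n(\Delta)$ is therefore of exact order $g$. Theorem 3.2 (ii) now shows that $E[T_n]-\int\chi^2$ is of exact order $g$ for $g=n^{-1/4}$, and of exact order $h_1^2$ for $g=n^{-9/20}$. In neither case is it $o(h_1^2)+O(g^2)$.

(b) Here $\beta_n(x)=\theta(x_1)$ and $\rho\asymp h_1^3$. Since $L\ge0$ and $g=o(h_1)$, we have $J_n(\beta_n)\ge ch_1^3$. With $\beta=(\beta_n(X_i))$, the U-statistic $\beta^TA\beta/n$ has mean $J_n(\beta_n)$ and variance $O(h_1^4/n)$.

The bounds (A.17) and (A.18) did not use the condition $ng^{d/2}\rho\to0$. By (A.13), the first bound in (A.17) also holds for $\delta-\beta$, with $h_1^4$ in place of $\rho$. The Cauchy–Schwarz inequality then gives $\delta^TA\delta=\beta^TA\beta+O_P(nh_1^{7/2})$. As $u^TAu=O_P(1/g)$, it follows from (A.16) and (A.18) that $T_n=J_n(\beta_n)+o_P(h_1^3)$. The assertion follows because $ngh_1^3=n^{3/20}\to\infty$. □
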